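# The maximal order of convergence of cooperative distributionally robust optimization with smooth messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast a network can solve the Wasserstein distributionally robust problem of Cherukuri and Cortés, when each transmitted real number may be any smooth function of what its sender knows. We measure speed by the order to which the error in the optimizer (decision and multiplier) vanishes as the data approach a known reference dataset. For every connected graph and transmission schedule, we bound this order by an explicit integer recursion. The bound holds for real-analytic losses that are not quadratic in the random variable at the optimal decision, at generic reference datasets with a nondegenerate interior optimizer. It requires each agent to hold sufficiently many samples relative to the numbers it sends. If forwarding is not charged, an interpolation protocol attains the bound for losses that are a function of the decision plus a function of the random variable. For these losses, under the same hypotheses, the best order that $n$ agents can reach by broadcasting $r$ numbers grows like $\varphi_n^r$, where $\varphi_n^n=\varphi_n+1$. For two agents it is exactly the Fibonacci number $F_{r+2}$. A convex-concave example shows the same growth when only the decision is sought.

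## I. Introduction

When the samples defining an optimization problem are stored across a network, accuracy has to be paid for with communication. Cherukuri and Cortés [1] consider this situation for distributionally robust optimization (DRO) over a 2-Wasserstein ball. They exclude flooding the data and design a saddle-point dynamics whose messages have a size independent of the number of samples. They prove asymptotic convergence and leave the rate open.

Newton-type schemes can improve on such first-order dynamics locally. But an agent can do more than evaluate derivatives: it knows its part of the objective completely and can transmit any function of it. We ask how much this freedom can improve convergence.

*Literature review:* Wasserstein DRO and its convex reformulations are treated in [2], [3]. Distributed methods after [1] include a cutting-surface ADMM [4] and, for a related ambiguity set, federated averaging [5]. Lower bounds in distributed optimization typically count bits [6], [7], or restrict the form of the updates and use high-dimensional instances [8], [9]. They do not constrain arbitrary real-valued messages in a fixed dimension.

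Our model of communication is that of Abelson [10]. The closest result is due to Luo and Tsitsiklis [11]. They show that two processors, each holding $K$ coefficients, need $K$ differentiable real messages to compute exactly a root of the sum of their polynomials. That result does not say what accuracy is possible with fewer messages.

Maximal orders of convergence have been studied for root-finding from function and derivative evaluations [12]–[14], and Colbrook [15] recently proved the Kung–Traub conjecture. Those bounds restrict the information to evaluations. Here a message can be any smooth nonlinear functional, such as the solution of a local optimization problem. To our knowledge, the maximal order in this model was not known, even for the problem in [11].

*Statement of contributions:* A protocol has order $p$ if its error is $O(\rho^p)$ on datasets within distance $\rho$ of a reference dataset. Our first contribution is an upper bound on this order for every graph and schedule (Theorem V.2). It holds in every dimension, for smooth messages, analytic nonquadratic losses, and generic regular reference datasets. An agent that sends $k$ numbers must hold at least $d+\binom{k+d+2}{d+1}$ samples, where $d$ is the dimension of the decision.

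Our second contribution is a protocol attaining the bound for separable losses, on every graph and schedule, when forwarding is not charged (Theorem VI.1). Our third is the solution of the resulting recursion in two regimes:

- With $r$ numbers in total, the largest value grows like $\varphi_n^r$. The base is the golden ratio for two agents and the plastic number for three.
- With $s$ numbers per agent and round on a graph of diameter $\Delta$, the value after $T$ rounds grows like $\gamma^T$, where $\gamma^\Delta=\gamma^{\Delta-1}+s$.

The upper bound adapts several classical ideas. We use a parameter count of Sontag [16], the factorization of differential operators into first-order factors [17], non-Archimedean estimates of such factors as in [18], and complex characteristic covectors from the theory of overdetermined systems [19].

## II. Preliminaries

This section collects facts on analytic functions and orders of vanishing.

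*1) Notation:* Analytic means real-analytic, smooth means $C^\infty$, and quadratic means polynomial of degree at most two. The product $a\cdot b=\sum_l a_lb_l$ is bilinear, also for complex vectors. For a polynomial $Q$, the associated differential operator is $Q(\partial)$.

An analytic matrix has locally constant rank on an open dense set. There its pseudoinverse is analytic and its kernel has local analytic bases. The common zero set of finitely many analytic functions is a countable union of analytic submanifolds [20].

*2) Generic samples:* The next result is a variant of the argument in [16].

**Lemma II.1** *(Generic points are not all critical):* Let $\psi_\theta(\zeta)$ be analytic in $(\theta,\zeta)\in\Theta\times\mathbb R^m$, where $\Theta$ is an analytic manifold of dimension less than $N$. For almost every $(\zeta_1,\dots,\zeta_N)$, each $\psi_\theta$ whose gradient vanishes at all the $\zeta_k$ is constant.

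*Proof.* If $\psi_\theta$ is nonconstant and critical at $\zeta_k$, some multi-index $\beta_k$ satisfies
$$\partial^{\beta_k}\psi_\theta(\zeta_k)=0,\qquad \nabla\partial^{\beta_k}\psi_\theta(\zeta_k)\ne0 .$$
For fixed $\beta_1,\dots,\beta_N$, these conditions define a submanifold of $\Theta\times\mathbb R^{mN}$ of dimension $\dim\Theta+mN-N<mN$. Its projection to $\mathbb R^{mN}$ is a null set, and there are countably many choices of multi-indices. ∎

*3) Orders of vanishing:* Let $\mathbb K$ be the fraction field of the ring of complex formal power series in finitely many variables. For a series $h$, let $v(h)$ be the lowest degree of a nonzero term, with $v(0)=\infty$. Set $v(g/h)=v(g)-v(h)$. On $\mathbb K$,
$$v(gh)=v(g)+v(h),\qquad v(g+h)\ge\min\{v(g),v(h)\},\qquad v(\partial_l h)\ge v(h)-1 .$$
For a vector, $v$ is the minimum over its entries.

An operator $X$ has *cost at most $c$* if $v(Xh)\ge v(h)-c$ for all $h\in\mathbb K$. A derivation $\alpha\cdot\nabla$ with coefficients in $\mathbb K$ has cost at most $1-v(\alpha)$. If a derivation $X$ has cost at most $c$ and $b\ne0$, then
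$$X^{[b]}h:=b\,X(h/b)=Xh-\frac{Xb}{b}\,h \tag{1}$$
also has cost at most $c$, and $X^{[b]}b=0$. We put $X^{[0]}:=X$.

**Lemma II.2** *(Separation from a subspace):* Let $\mathcal M\subset\mathbb K^\nu$ be a subspace, $\theta\in\mathbb K^\nu$, and $E$ an integer. Suppose $v(\theta-\mu)\le E$ for all $\mu\in\mathcal M$. Then there is $\alpha\in\mathcal M^\perp$ with $\alpha\cdot\theta=1$ and $v(\alpha)\ge-E$.

*Proof.* In a matrix whose rows are a basis of $\mathcal M$, choose a maximal minor with the smallest value of $v$. Let $S$ be its set of columns, with $S=\emptyset$ if $\mathcal M=0$. By Cramer's rule, $\mathcal M$ has a basis
$$\mathbf e_l+\sum_{j\notin S}b_{lj}\mathbf e_j,\quad l\in S,\qquad v(b_{lj})\ge0 .$$
Subtract from $\theta$ the element of $\mathcal M$ that agrees with it on $S$. The remainder $\eta$ has an entry $j\notin S$ with $v(\eta_j)\le E$. Take $\alpha=(\mathbf e_j-\sum_{l\in S}b_{lj}\mathbf e_l)/\eta_j$. ∎

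## III. Problem statement

Consider $n\ge2$ agents on a connected undirected graph with hop distances $\delta_{ij}$ and diameter $\Delta$. Agent $i$ holds $N_i$ samples in $\mathbb R^m$, stacked in a vector $D_i$. The dataset $D=(D_1;\dots;D_n)$ consists of the samples $\hat\xi^1,\dots,\hat\xi^N$.

The loss $f:\mathbb R^d\times\mathbb R^m\to\mathbb R$ is analytic, and convex in its first argument. We allow $d=0$, which corresponds to assessing a fixed decision. Given a radius $\epsilon>0$, the problem of [1] is to minimize over $z=(x,\lambda)$, $\lambda\ge0$, the convex function
$$J(z;D)=\lambda\epsilon^2+\frac1N\sum_{k=1}^N\Phi(z,\hat\xi^k),\qquad \Phi(z,\zeta)=\sup_{\xi\in\mathbb R^m}\big(f(x,\xi)-\lambda\|\xi-\zeta\|^2\big).$$

### A. Regular datasets

Let $\mathcal Z$ be the interior of the set of $(x,\lambda)$ such that $\lambda\ge0$ and $f(x,\cdot)-\lambda\|\cdot\|^2$ is concave. For $z\in\mathcal Z$ the inner problem is strongly concave, so $\Phi$ is analytic on $\mathcal Z\times\mathbb R^m$. The envelope theorem gives
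$$\partial_\lambda\Phi=-\frac1{4\lambda^2}\|\nabla_\zeta\Phi\|^2 . \tag{2}$$

A dataset is *regular* if $J$ has a minimizer $z^*=(x^*,\lambda^*)\in\mathcal Z$ with positive definite Hessian $H$. This adds nondegeneracy to the interiority and strong concavity assumed in the convergence theorem of [1]. Regular datasets form an open set, on which $z^*(D)$ is unique and analytic. We denote by $\mathcal R$ the open set of regular datasets for which $f(x^*(D),\cdot)$ is not quadratic.

For a function $\psi$ on $\mathbb R^m$, let $\Gamma_i\psi$ be the vector that stacks its gradients at the samples of agent $i$. Differentiating $\nabla_zJ(z^*;D)=0$ gives, for every vector $\kappa$,
$$\sum_l\kappa_l\nabla_{D_i}z_l^*=-\frac1N\,\Gamma_i\big((H^{-1}\kappa)\cdot\nabla_z\Phi(z^*,\cdot)\big). \tag{3}$$

### B. Protocols and their order

Fix a regular reference dataset $D^0$. A *schedule* is a collection of integers $s_i(t)\ge0$, for rounds $t=1,\dots,T$. In round $t$, agent $i$ *releases* a vector $a_i(t)\in\mathbb R^{s_i(t)}$. Released numbers spread at one hop per round, and forwarding them is not charged. Thus
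$$a_i(t)=A_{i,t}(D_i,\mathcal I_i(t)),\qquad \mathcal I_i(t):=\big(a_j(\tau):\ j\ne i,\ \tau\le t-\delta_{ij}\big).$$
At the end, one agent $o$ forms an estimate $\hat z$ as a function of $(D_o,\mathcal I_o(T+1))$. We write $k_i=\sum_ts_i(t)$ and $r=\sum_ik_i$.

The protocol is *smooth* if all these maps are smooth near the arguments they receive when $D=D^0$. They are otherwise arbitrary and may be designed with full knowledge of $D^0$. Some regularity is necessary, since one discontinuous real message can encode an entire dataset.

The protocol has *order $p$* at $D^0$ if
$$\|\hat z(D)-z^*(D)\|=O(\|D-D^0\|^p)\qquad\text{as }D\to D^0 .$$
This is the usual local order of convergence with a warm start. The initial guess $z^*(D^0)$ has order one, $l$ Newton steps from it have order $2^l$, and an exact protocol has every order.

An algorithm in which only neighbors communicate fits this model, with $s_i(t)$ counting the distinct numbers that agent $i$ sends. For instance, the Euler discretization of the dynamics in [1] is a smooth protocol with $s_i(t)=2(d+1)$ while its projection is inactive.

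Our answer is expressed by the following integers. Put $q_i(t)=1$ for $t\le0$, and for $t\ge1$ define
$$p_i(t)=\min_{j\ne i}q_j(t-\delta_{ij}),\qquad q_i(t)=q_i(t-1)+s_i(t)\,p_i(t). \tag{4}$$
Informally, $p_i(t)$ is the order to which agent $i$ can know the optimizer before round $t$. The integer $q_i(t)$ is the order of the effect of what it has not yet disclosed.

## IV. Consequences of a nonquadratic loss

This section shows that, for a nonquadratic loss, an agent's samples can change a high derivative of its objective while leaving the lower ones fixed. We begin with the Hamilton–Jacobi equation underlying (2).

**Lemma IV.1** *(Finite-dimensional analytic solutions):* Let $V$ be a finite-dimensional space of analytic functions on $\mathbb R^m$. If a differentiable curve $t\mapsto U(t,\cdot)\in V$ satisfies $\partial_tU=\frac12\|\nabla U\|^2$ on an open interval, then each $U(t,\cdot)$ is quadratic.

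*Proof.* We use induction on $m$, the case $m=0$ being trivial.

*Continuation.* The functions $\|\nabla g\|^2$, $g\in V$, lie in a finite-dimensional space containing $V$. Let $\pi$ be a linear projection of that space onto $V$. Then $U$ solves the polynomial differential equation $\dot U=\frac12\pi(\|\nabla U\|^2)$ in $V$. Extend $U$ to the maximal interval $(t_-,t_+)$ of this equation. The extension is analytic in $t$, so it still satisfies $\partial_tU=\frac12\|\nabla U\|^2$.

*Characteristics.* The gradient $\nabla U$ is constant along solutions of $\dot\zeta=-\nabla U(t,\zeta)$. These solutions are therefore straight lines and exist on all of $(t_-,t_+)$. Hence the flow maps $\xi\mapsto\xi-(t-t_0)\nabla U(t_0,\xi)$ are diffeomorphisms of $\mathbb R^m$. By continuity in $t$,
$$I-(t-t_0)\nabla^2U(t_0,\xi)\succ0\qquad\text{for all }t,t_0\in(t_-,t_+).$$
If $(t_-,t_+)=\mathbb R$, then $\nabla^2U=0$ and we are done.

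Otherwise, after translating time and possibly replacing $U(t,\cdot)$ by $-U(-t,\cdot)$, we have $t_-<0<t_+<\infty$. The function $\psi(\xi)=\|\xi\|^2/(2t_+)-U(0,\xi)$ is then convex. For $0<t<t_+$,
$$U(t,\zeta)=\max_\xi\Big(U(0,\xi)-\frac{\|\xi-\zeta\|^2}{2t}\Big). \tag{5}$$
Indeed, the maximand is concave, and it is critical at the initial point of the characteristic through $(t,\zeta)$. Integrating along that characteristic gives the value.

*Splitting.* Let $\psi^*$ be the convex conjugate of $\psi$. By (5),
$$U(0,\zeta)\le U(t,\zeta)\le\psi^*(\zeta/t_+)-\frac{\|\zeta\|^2}{2t_+}.$$
Suppose the domain of $\psi^*$ has an interior point. Then $U(t,\cdot)$ stays bounded at each point of an open set as $t\uparrow t_+$. By analyticity, finitely many of these points determine an element of $V$. So $U$ stays bounded in $V$, contradicting the maximality of $t_+$.

The convex set $\operatorname{dom}\psi^*\supset\nabla\psi(\mathbb R^m)$ therefore lies in a hyperplane. After a rotation, $\partial_1\psi$ is constant. Hence $U(0,\cdot)$ is a quadratic in the first variable plus a function of the others. By (5), this splitting persists for $0<t<t_+$, and each summand solves the equation in its own variables. The second summand lies in the span of the constants and the restrictions of $V$ to $\{\zeta_1=0\}$, so it is quadratic by induction. Analyticity in $t$ extends the conclusion to all $t$. ∎

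The optimizers of nearby datasets need not fill an open set. By the constant rank theorem, however, every nonempty open subset of $\mathcal R$ contains a nonempty open set $\mathcal U$ on which
$$z^*(D)=\iota(u^*(D)). \tag{6}$$
Here $u^*$ consists of $e\le d+1$ of the coordinates of $z^*$. It is a submersion of $\mathcal U$ onto an open ball $O\subset\mathbb R^e$ and has an analytic right inverse. The analytic map $\iota$ parametrizes $Z=\iota(O)$ as a graph. We write $\phi(u,\zeta)=\Phi(\iota(u),\zeta)$.

**Lemma IV.2** *(Infinite-dimensional span along the optimizers):* If $N\ge2d+2$, the functions $\phi(u,\cdot)$, $u\in O$, span an infinite-dimensional space. In particular, $e\ge1$.

*Proof.* For $D\in\mathcal U$, write the unit vector in the $\lambda$ direction as $b(D)+w(D)$, where $b$ is tangent to $Z$ at $z^*$ and $Hw$ is normal to it. By (3) with $\kappa=Hw$, the function $w\cdot\nabla_z\Phi(z^*,\cdot)$ is critical at all $N$ samples.

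Apply Lemma II.1 to the family $w\cdot\nabla_z\Phi(z,\cdot)$ with $z\in\mathcal Z$ and $\|w\|=1$, which has $2d+1$ parameters. It shows that $w(D)\cdot\nabla_z\Phi(z^*(D),\cdot)$ is constant for almost every $D\in\mathcal U$, and hence for all of them by continuity.

Using the right inverse of $u^*$, regard $b$ as a vector field on $Z$. Along an integral curve $z(t)$ of $-2\lambda^2b$, equation (2) gives
$$\frac d{dt}\Phi(z(t),\cdot)=\frac12\|\nabla_\zeta\Phi(z(t),\cdot)\|^2+c(t)$$
for a scalar function $c$. If the span were finite-dimensional, Lemma IV.1 would apply to $\Phi(z(t),\cdot)-\int_0^tc$. Thus $\Phi(z,\cdot)$ would be quadratic at some $z=(x,\lambda)\in Z$.

Now $\Phi(z,\zeta)+\lambda\|\zeta\|^2=G^*(2\lambda\zeta)$, where $G=\lambda\|\cdot\|^2-f(x,\cdot)$ is finite and convex. If $G^*$ is quadratic, so is the finite function $G=G^{**}$. Then $f(x,\cdot)$ is quadratic, contradicting $\mathcal U\subset\mathcal R$. ∎

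For a multi-index $\beta$ with $|\beta|\ge1$, define
$$g_{i,\beta}:=\Gamma_i\,\partial_u^\beta\phi(u^*,\cdot).$$
This vector is an analytic function of $(u^*,D_i)$.

**Proposition IV.3** *(Test vectors that isolate a top derivative):* Let the integers $K_i\ge0$ satisfy $N_i\ge d+\binom{K_i+d+2}{d+1}$. There is an open dense set $\mathcal R_0\subset\mathcal R$ such that, near each of its points, (6) holds and there are analytic maps $\chi(D)\in\mathbb C^e\setminus\{0\}$ and $y_{i,k}(D)\in\mathbb C^{mN_i}$, $0\le k\le K_i$, with
$$y_{i,k}\cdot g_{i,\beta}=\begin{cases}0,&1\le|\beta|\le k,\\ \chi^\beta,&|\beta|=k+1 .\end{cases} \tag{7}$$

*Proof.* The property is open, so it suffices to find one such point in each set $\mathcal U$ as above.

*The ideal of relations.* Let $\mathcal N_j(u)$ be the space of complex polynomials $Q$ in $e$ variables such that $Q(0)=0$, $\deg Q\le j$, and $Q(\partial_u)\phi(u,\cdot)$ is constant. It is defined by the linear equations $\nabla_\zeta Q(\partial_u)\phi(u,\zeta)=0$, $\zeta\in\mathbb R^m$, whose coefficients are analytic in $u$. On the open dense set $O_j$ where these equations have maximal rank, finitely many of them suffice locally, and $\mathcal N_j$ has local analytic bases.

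Let $I_j(u)$ consist of the homogeneous parts of degree $j$ of the elements of $\mathcal N_j(u)$. Fix $u$ in $\bigcap_jO_j$, which is dense by Baire's theorem. Each relation in $\mathcal N_j(u)$ extends analytically to nearby points. Differentiating it in $u_l$ gives a relation in $\mathcal N_{j+1}(u)$ whose top part is the old one times the $l$-th variable. Hence $\bigoplus_{j\ge1}I_j(u)$ is a homogeneous ideal.

This ideal has a nonzero common complex zero. Otherwise, by the Nullstellensatz, it contains all forms of sufficiently large degree. All derivatives $\partial_u^\beta\phi(u,\cdot)$ then lie in one finite-dimensional space $V$. By analyticity in $u$, every finite combination of point evaluations that annihilates $V$ also annihilates $\phi(u',\cdot)$ for every $u'\in O$. So all these functions lie in $V$, contradicting Lemma IV.2.

*An analytic choice of zero.* Let $K=\max_iK_i$, and take a ball $O'\subset O$ on which $\mathcal N_1,\dots,\mathcal N_{K+1}$ have analytic bases. Consider the analytic set of pairs $(u,\chi)$ such that $u\in O'$, $\|\chi\|=1$, and $\chi$ is a common zero of $I_1(u),\dots,I_{K+1}(u)$. Its projection to $O'$ is closed and dense, so it equals $O'$.

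This set is a countable union of analytic submanifolds. By Sard's theorem, the projection is a submersion at some point of one of them. This yields an analytic section $\chi(u)$ on a nonempty open set. Restrict $\mathcal U$ to the preimage of that set, and put $\chi(D)=\chi(u^*(D))$.

*Solving (7).* Apply Lemma II.1 to the family $Q(\partial_u)\phi(u,\cdot)$, where $Q$ is real, has unit norm, has degree at most $K_i+1$, and satisfies $Q(0)=0$. The number of parameters is
$$e+\binom{K_i+1+e}{e}-2<N_i .$$
Taking real and imaginary parts, we obtain the following for almost every $D$. If $\sum_{1\le|\beta|\le k+1}Q_\beta g_{i,\beta}=0$ with complex coefficients, then $Q\in\mathcal N_{k+1}(u^*)$, and therefore $\sum_{|\beta|=k+1}Q_\beta\chi^\beta=0$.

This is exactly the condition for the linear system (7) to be solvable. Pass to an open set on which the matrices of these finitely many systems have constant rank. Their pseudoinverses give analytic vectors $y_{i,k}$ that satisfy (7) almost everywhere, and hence everywhere. ∎

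## V. A limit on the order of convergence

Fix $D^0$ and a smooth protocol. We identify each smooth function of $D$ with its Taylor series at $D^0$, and let $\mathbb K$ be the field of Section II in the variables $D-D^0$.

Each scalar released by agent $j$ has a *message gradient*. It is the partial gradient with respect to $D_j$ of the corresponding component of $A_{j,\tau}$, evaluated at $(D_j,\mathcal I_j(\tau))$. Let $\mathcal M_j(t)\subset\mathbb K^{mN_j}$ be the span of the message gradients from rounds $\tau\le t$, with $\mathcal M_j(t)=0$ for $t\le0$.

**Lemma V.1** *(Undetected perturbations):* Let $\alpha\in\mathcal M_j(t)^\perp$ and $X=\alpha\cdot\nabla_{D_j}$. If $i\ne j$ and $t'\le t+\delta_{ij}$, then $X$ annihilates every smooth function of $(D_i,\mathcal I_i(t'))$.

*Proof.* Call a pair $(l,\tau)$ *early* if $\tau\le t+\delta_{jl}$. If $(l,\tau)$ is early and $a_{l'}(\tau')$ is an entry of $\mathcal I_l(\tau)$, then $\tau'<\tau$, and $(l',\tau')$ is early by the triangle inequality.

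Induction on $\tau$ and the chain rule now give $Xa_l(\tau)=0$ for all early pairs. For $l\ne j$ we use $XD_l=0$, and for $l=j$ we use $\alpha\in\mathcal M_j(t)^\perp$. Since $(i,t')$ is early, $X$ annihilates $\mathcal I_i(t')$ as well as $D_i$. ∎

The following is our main result.

**Theorem V.2** *(Upper bound on the order of smooth protocols):* There is an open dense set $\mathcal R_0\subset\mathcal R$, depending only on $f,\epsilon,N_1,\dots,N_n$, with the following property. Let $D^0\in\mathcal R_0$, and consider any connected graph and any schedule with
$$N_i\ge d+\binom{k_i+d+2}{d+1}\qquad\text{for all }i. \tag{8}$$
For every smooth protocol with this schedule, there is $c>0$ such that, for all sufficiently small $\rho>0$,
$$\sup_{\|D-D^0\|\le\rho}\|\hat z(D)-z^*(D)\|\ge c\,\rho^{\,p_o(T+1)} .$$
In particular, the order of the protocol is at most $p_o(T+1)$.

*Proof.* Let $K_i$ be the largest value of $k_i$ allowed by (8). If there is none, the statement is vacuous. Take $\mathcal R_0$ from Proposition IV.3. We prove the following claim by induction on $t\le T$.

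> For every agent $i$ there is $\alpha\in\mathcal M_i(t)^\perp$ such that $X=\alpha\cdot\nabla_{D_i}$ has cost at most $q_i(t)$ and satisfies $\chi\cdot Xu^*=1$.

Fix $i$ and $t$. Let $\mu_1,\dots,\mu_k$ be the message gradients of agent $i$ up to round $t$, belonging to rounds $t_1\le\dots\le t_k$. By (4),
$$q_i(t)=1+\sum_{l=1}^kp_i(t_l). \tag{9}$$
When $k=0$, the argument below does not use the induction hypothesis. It therefore also proves the base case $t\le0$.

*Sensitivity of the optimizer.* The point $u^*$ minimizes $J(\iota(u);D)$, and the Hessian there is $\tilde H=(\iota')^\top H\iota'\succ0$. Thus (3) holds with $(u,\phi,\tilde H)$ in place of $(z,\Phi,H)$. Define
$$w=-\frac1N\tilde H^{-1}\bar\chi,\qquad\theta=\sum_{l=1}^ew_l\,g_{i,\mathbf e_l}.$$
For every $\alpha\in\mathbb K^{mN_i}$,
$$\bar\chi\cdot(\alpha\cdot\nabla_{D_i})u^*=\alpha\cdot\theta . \tag{10}$$
Since $\tilde H$ is real and positive definite, $\chi\cdot w$ does not vanish at $D^0$. Hence $v(\chi\cdot w)=0$.

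*One derivation for each message.* For $l\le k$, choose $j\ne i$ attaining the minimum that defines $p_i(t_l)$. The induction hypothesis for agent $j$ at time $t_l-\delta_{ij}<t$ gives a derivation $X_l$ of cost at most $p_i(t_l)$. The vectors $\mu_1,\dots,\mu_l$ are smooth functions of $(D_i,\mathcal I_i(t_l))$. By Lemma V.1,
$$\chi\cdot X_lu^*=1,\qquad X_lD_i=0,\qquad X_l\mu_1=\dots=X_l\mu_l=0 . \tag{11}$$

*Elimination of the messages.* Consider any decomposition
$$\theta=\eta+\sum_{l=1}^kb_l\mu_l,\qquad b_l\in\mathbb K .$$
Apply the operator $L_k=X_k^{[b_k]}$ of (1) entrywise. By (11),
$$L_k\theta=L_k\eta+\sum_{l<k}(L_kb_l)\mu_l .$$
Next apply $L_{k-1}=X_{k-1}^{[L_kb_{k-1}]}$, which removes $\mu_{k-1}$, and continue backwards in time. After $k$ steps,
$$L_1\cdots L_k\theta=L_1\cdots L_k\eta .$$
Each $L_l$ has cost at most $p_i(t_l)$. By (9),
$$v(L_1\cdots L_k\theta)\ge v(\eta)-(q_i(t)-1). \tag{12}$$

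*The top derivative survives.* Since $X_lD_i=0$, the chain rule gives
$$X_l\,g_{i,\beta}=\sum_{j=1}^e(X_lu_j^*)\,g_{i,\beta+\mathbf e_j}.$$
Each $L_l$ differs from $X_l$ by a multiplication operator. Therefore
$$L_1\cdots L_k\theta=\sum_{1\le|\beta|\le k+1}Q_\beta\,g_{i,\beta},\qquad Q_\beta\in\mathbb K,$$
where, as polynomials in $\sigma$,
$$\sum_{|\beta|=k+1}Q_\beta\sigma^\beta=(\sigma\cdot w)\prod_{l=1}^k(\sigma\cdot X_lu^*).$$
Pairing with the test vector in (7) removes all the lower terms, whatever their coefficients. By (11),
$$y_{i,k}\cdot L_1\cdots L_k\theta=\chi\cdot w .$$
Since $v(y_{i,k})\ge0$ and $v(\chi\cdot w)=0$, we get $v(L_1\cdots L_k\theta)\le0$. Together with (12), this gives $v(\eta)\le q_i(t)-1$.

*Completion of the induction.* The decomposition was arbitrary. Lemma II.2 therefore provides $\alpha\in\mathcal M_i(t)^\perp$ with $\alpha\cdot\theta=1$ and $v(\alpha)\ge1-q_i(t)$. By (10), $\bar\chi\cdot(\alpha\cdot\nabla_{D_i})u^*=1$.

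The series $u^*$ and $\mu_l$ have real coefficients. Conjugating coefficients shows that $\bar\alpha\in\mathcal M_i(t)^\perp$ and $\chi\cdot(\bar\alpha\cdot\nabla_{D_i})u^*=1$. The cost of this derivation is at most $q_i(t)$, which proves the claim.

*The final estimate.* Choose $j\ne o$ attaining the minimum that defines $p_o(T+1)$. Let $X$ be the derivation given by the claim for agent $j$ at time $T+1-\delta_{oj}$. Let $\hat u$ consist of the coordinates of $\hat z$ that correspond to $u^*$. Lemma V.1 gives $X\hat u=0$, so $\chi\cdot X(u^*-\hat u)=1$. Hence
$$0\ge v(u^*-\hat u)-p_o(T+1).$$
The Taylor series of the error thus has a nonzero term of degree at most $p_o(T+1)$. Taylor's theorem concludes the proof. ∎

**Remark V.3** *(Role of the hypotheses):* If $f(x,\cdot)$ is quadratic for every $x$, so is $\Phi(z,\cdot)$ for $z\in\mathcal Z$. On $\mathcal Z$, the objective then depends only on the first two empirical moments, cf. [3]. Releasing $m(m+3)/2$ numbers per agent solves regular instances exactly. This covers both convex-convex classes in [1], so the limit concerns its convex-concave class and other nonquadratic losses.

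A condition like (8) is also needed, because $k_i=mN_i$ allows flooding. For $d=0$ and $m=1$, condition (8) reads $k_i\le N_i-2$, within two numbers of flooding. •

## VI. Protocol design and optimal schedules

### A. A protocol that attains the bound

We use Hermite interpolation, as in classical root-finding [12]. Each agent interpolates at its own best estimate of the solution. The other agents do not know this node, but they can recover it from the interpolation coefficient. No message is therefore spent on it.

**Theorem VI.1** *(Attainment for separable losses):* Let $f(x,\xi)=\ell(x)+g(\xi)$, which includes every loss when $d=0$, and let $D^0$ be regular. For every connected graph, schedule, and output agent $o$, there is a smooth protocol of order $p_o(T+1)$.

*Proof.* The decision $x^*$ does not depend on the data, and $\partial_\lambda J$ does not depend on $x$. Put $\lambda^0=\lambda^*(D^0)$ and $h(\lambda)=\partial_\lambda J(\lambda;D^0)$. Let $R_i(\lambda)$ be the change in agent $i$'s contribution to $\partial_\lambda J$ when $D_i^0$ is replaced by $D_i$. Then $\lambda^*$ is the root near $\lambda^0$ of
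$$h+\sum_iR_i=0,\qquad h'(\lambda^0)\ne0 . \tag{13}$$
With $\rho=\|D-D^0\|$, each $R_i$ and each of its derivatives is $O(\rho)$ near $\lambda^0$.

*Description.* Let $P_i^t$ be the Hermite interpolant of $R_i$ at the nodes $\lambda_i(\tau)$, $\tau\le t$, each repeated $s_i(\tau)$ times. It is zero if there are no nodes. The node $\lambda_i(t)$ is defined as the root near $\lambda^0$ of
$$h+R_i+\sum_{j\ne i}P_j^{\,t-\delta_{ij}}=0 . \tag{14}$$
In round $t$, agent $i$ releases the $s_i(t)$ new divided differences in the Newton form of $P_i^t$. The output is $(x^*,\lambda_o(T+1))$.

*Implementation.* We check by induction that $P_i^t$ and its nodes are smooth functions of $\mathcal I_i(t)$ and $a_i(1),\dots,a_i(t)$. There is nothing to check if $s_i(t)=0$.

Otherwise, let $b$ be the first new divided difference, and let $\omega$ be the monic polynomial whose roots are the earlier nodes, with multiplicity. The polynomial $P_i^{t-1}+b\,\omega$ agrees with $R_i$ at $\lambda_i(t)$. So $\lambda_i(t)$ is also the root near $\lambda^0$ of (14) with this polynomial in place of $R_i$, and that equation involves only released numbers. At $D^0$ all released numbers vanish, so the implicit function theorem shows that the root depends smoothly on them. The node and the divided differences then determine $P_i^t$.

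By the triangle inequality, an agent that has received $a_i(t)$ has received or generated every entry of $\mathcal I_i(t)$. Each agent can therefore form its equation (14). Divided differences of an analytic function are smooth in the nodes, including repeated ones. Thus the protocol is smooth.

*Error.* We show by induction that
$$\lambda_i(t)-\lambda^*=O(\rho^{p_i(t)}),\qquad (R_i-P_i^t)(\lambda^*)=O(\rho^{q_i(t)}).$$
The second estimate holds for $t\le0$. At $\lambda^*$, the left side of (14) equals
$$\sum_{j\ne i}\big(P_j^{\,t-\delta_{ij}}-R_j\big)(\lambda^*)=O(\rho^{p_i(t)}).$$
Its derivative is bounded away from zero near $\lambda^0$, which gives the first estimate. The interpolation remainder formula then gives
$$(R_i-P_i^t)(\lambda^*)=O(\rho)\prod_{\tau\le t}|\lambda^*-\lambda_i(\tau)|^{s_i(\tau)}=O(\rho^{q_i(t)}).$$
The first estimate for agent $o$ at time $T+1$ is the assertion. ∎

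When $g$ is not quadratic, $D^0\in\mathcal R_0$, and (8) holds, the maximal order is therefore exactly $p_o(T+1)$.

### B. A total budget of numbers

Define
$$F^{(n)}_1=\dots=F^{(n)}_n=1,\qquad F^{(n)}_{t+n}=F^{(n)}_t+F^{(n)}_{t+1}.$$
This is the Fibonacci sequence for $n=2$ and the Padovan sequence for $n=3$. It is nondecreasing. If $\varphi_n>1$ solves $\varphi_n^n=\varphi_n+1$, induction gives $\varphi_n^{t-n}\le F_t^{(n)}\le\varphi_n^{t-1}$.

**Corollary VI.2** *(Maximal order with $r$ numbers):* Under the hypotheses of Theorem V.2, a smooth protocol that releases $r$ numbers has order at most $F^{(n)}_{r+2}$, on any graph. Under the hypotheses of Theorem VI.1, this order is attained on the complete graph by taking turns cyclically.

*Proof.* Any protocol can be run on the complete graph with one number per round and the same totals $k_i$. Recursion (4) then becomes a sequence of $r$ moves
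$$q_i\leftarrow q_i+\min_{j\ne i}q_j,$$
starting from $(1,\dots,1)$. For the best output agent, $p_o(T+1)$ is the second smallest final entry. The moves and this objective are monotone in $q$ and invariant under relabeling.

We show that, from any state, some optimal sequence starts with a move of a given agent $j$ whose entry $a$ is smallest. That entry remains smallest until $j$ moves.

Suppose first that $j$ never moves. Let $b_1\le b_2$ be the two smallest other entries before the last move, with $b_2=\infty$ if $n=2$. Any last move yields at most $\min\{a+b_1,b_2\}$, and a move by $j$ yields exactly this. So we may assume that $j$ moves.

Suppose next that its first move directly follows a move of an agent $i$ with entry $b\ge a$. Let $c\ge a$ be the smallest remaining entry, with $c=\infty$ if $n=2$. The two possible orders produce the following pairs of new entries.

| Case | $i$, then $j$ | $j$, then $i$ |
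|---|---|---|
| $c\le b$ | $a+c,\ \ a+b$ | $a+c,\ \ b+c$ |
| $c>b$ | $a+b,\ \ a+\min\{a+b,c\}$ | $a+b,\ \ b+\min\{a+b,c\}$ |

In both cases the last column dominates, up to relabeling. Repeating this exchange brings the move of $j$ to the front.

It is therefore optimal always to move a smallest entry, which is the cyclic order. After $r$ such moves, the sorted entries are $F^{(n)}_{r+1},\dots,F^{(n)}_{r+n}$. Theorems V.2 and VI.1 give the result. ∎

**Remark VI.3** *(Roots of a sum of polynomials):* In the problem of [11], two processors hold $D_1,D_2\in\mathbb R^K$ and seek a root $u^*$ of $\sum_{l<K}(D_{1,l}+D_{2,l})u^l$. Consider any reference input at which this real root is simple, and put
$$g_{i,j}=\partial_u^{\,j-1}(1,u,\dots,u^{K-1})\big|_{u=u^*},\qquad\chi=1 .$$
Then $\nabla_{D_i}u^*$ is a nonvanishing multiple of $g_{i,1}$. The vectors $g_{i,1},\dots,g_{i,K}$ are independent, so (7) is solvable for $k<K$. The proofs of Theorems V.2 and VI.1 now apply unchanged. For $r<K$ smooth messages, the maximal order is exactly $F^{(2)}_{r+2}$. For smooth messages, this sharpens the impossibility of exact computation in [11] to the best attainable order. •

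### C. Synchronous rounds

Suppose that $s_i(t)=s\ge1$ for all $i$ and $t$, as in a discretization of [1]. Define $G(t)=1$ for $t\le0$ and
$$G(t)=G(t-1)+s\,G(t-\Delta)\qquad\text{for }t\ge1 .$$

**Corollary VI.4** *(Effect of the diameter):* For every output agent,
$$G(T+1-\Delta)\le p_o(T+1)\le G(T).$$
If $\gamma>1$ solves $\gamma^\Delta=\gamma^{\Delta-1}+s$, the order in Theorems V.2 and VI.1 therefore lies between $\gamma^{T+1-\Delta}$ and $\gamma^{T+\Delta-1}$. On the complete graph it equals $(s+1)^T$.

*Proof.* The function $G$ is nondecreasing. Induction in (4) gives $q_i\ge G$ for all agents, and $q_i\le G$ for two agents at distance $\Delta$ from each other. At least one of these two differs from $o$, which proves the first statement. Another induction gives $\gamma^t\le G(t)\le\gamma^{t+\Delta-1}$ for $t\ge1-\Delta$. ∎

## VII. A convex-concave example

The results so far concern the pair $(x^*,\lambda^*)$, which the dynamics of [1] computes. Here we show that the same growth rate can govern the decision alone. Let $d=1$, $m=2$, and
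$$f(x,\xi)=\tfrac12x^2-x\xi_1-\xi_2^4 .$$
Let $b_1$ be the mean of the first coordinates of the samples, and $b_2$ the mean square of their second coordinates. The sample-average problem has the solution $x=b_1$, which the agents find exactly by releasing one number each.

**Proposition VII.1** *(Maximal order for the robust decision):* Let the graph be complete, $r\ge n$, and $N_i\ge1+\binom{r+4}2$ for all $i$. Consider the datasets with $b_1\ne0$ and $b_1^2+b_2>\epsilon^2$. At each reference dataset in an open dense subset of these, the maximal order $p$ with which a smooth protocol releasing $r$ numbers estimates $x^*$ satisfies
$$F^{(n)}_{r-n+2}\le p\le F^{(n)}_{r+n+2}.$$

*Proof.* Here $\mathcal Z=\mathbb R\times\mathbb R_{>0}$ and
$$\Phi=\tfrac12x^2-x\zeta_1+\frac{x^2}{4\lambda}+\Psi(\lambda,\zeta_2),\qquad\Psi(\lambda,\zeta_2)=\max_{\xi\in\mathbb R}\big(-\xi^4-\lambda(\xi-\zeta_2)^2\big).$$
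Minimizing over $x$ gives $x=2\lambda b_1/(2\lambda+1)$. The derivative of the remaining function of $\lambda$ is
$$\epsilon^2-\frac{b_1^2}{(2\lambda+1)^2}+\frac1N\sum_k\partial_\lambda\Psi(\lambda,\hat\xi^k_2). \tag{15}$$
It tends to $\epsilon^2-b_1^2-b_2<0$ as $\lambda\downarrow0$, and to $\epsilon^2$ as $\lambda\to\infty$. Its own derivative is positive, because $b_1\ne0$ and $\Psi$ is convex in $\lambda$. All the datasets considered are therefore regular and belong to $\mathcal R$.

Suppose that $\hat x$ has order $p>0$. One more number from each agent makes $b_1$ known, and then $\hat\lambda=\hat x/(2(b_1-\hat x))$ also has order $p$. The extended protocol releases $r+n$ numbers and satisfies (8). Corollary VI.2 gives the upper bound.

Conversely, spend the first $n$ numbers on $b_1$. Setting (15) to zero gives an equation of the form (13), in which $h$ also depends analytically on the commonly known number $b_1$. The proof of Theorem VI.1 is unaffected by this parameter. The remaining $r-n$ numbers yield $\lambda^*$, and hence $x^*$, to order $F^{(n)}_{r-n+2}$. ∎

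## VIII. Conclusions

We have bounded the local order of every smooth protocol for cooperative Wasserstein DRO by the recursion (4). The bound holds for analytic nonquadratic losses, generic regular reference datasets, and sample sizes satisfying (8). With free forwarding, it is attained by separable losses on every graph and schedule, so no smaller bound holds for the whole class.

Three questions remain. For losses that couple many decision variables to the data, the maximal order may be smaller than (4). We do not know whether (8) can be replaced by a condition linear in $k_i$ when $d\ge1$. Finally, the constant in Theorem V.2 depends on the protocol, and a bound that is uniform over protocols on a fixed set of datasets would require a different argument.
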